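# Federated Q-Learning Can Beat Centralized Q-Learning: A Tight Law for Specialized Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Q-learning is usually judged by how closely it approaches Q-learning on the pooled data. We ask whether it can do better, and show that it can. We study the unmodified importance averaging algorithm of Woo, Joshi and Chi (2023) on Markovian trajectories from deterministic or nearly deterministic behavior policies. Let $H$ be the effective horizon, and let $m\in[1,H]$ measure how often an optimal trajectory passes from one agent's coverage to another's. For agents with disjoint coverage and small $\varepsilon$, the worst-case sample complexity per agent is
$$\widetilde\Theta\Big(\frac{mH^3}{K\mu_{\sf avg}\varepsilon^2}\Big),$$
where $K$ is the number of agents and $\mu_{\sf avg}$ is their smallest average occupancy. It is attained with $\widetilde\Theta(m)$ communication rounds. Centralized Q-learning requires $H^4$ in place of $mH^3$ on the same problems. For bounded $m$, the federated algorithm is minimax optimal without variance reduction.

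The reason is that synchronization creates overestimation: between $m$ and $H$ rounds, the required sample size *increases* linearly with the number of rounds. The same effect makes equal averaging worse than importance averaging by a factor $\min\{K,H/m\}$, up to logarithms.

**Keywords:** federated Q-learning, importance averaging, overestimation, partial coverage, sample complexity

## 1 Introduction

In federated reinforcement learning, several agents explore one environment and exchange estimates instead of trajectories. Keeping the data apart is normally regarded as a handicap, and the theory asks how much communication overcomes it. For Q-learning, keeping the data apart also has a benefit. Its main statistical weakness comes from repeatedly maximizing over noisy estimates, and an agent that does not see the other agents' latest noise has fewer opportunities to do so.

### 1.1 Federated Q-learning: prior results and open questions

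Write $H=1/(1-\gamma)$. Woo et al. (2023) showed that $K$ agents can learn the optimal Q-function as long as their trajectories jointly cover the state-action space. They analyzed equal averaging (EqAvg) and introduced importance averaging (ImAvg), obtaining the per-agent sample bounds
$$\widetilde O\Big(\frac{C_{\sf het}H^5}{K\mu_{\sf avg}\varepsilon^2}\Big)\qquad\text{and}\qquad \widetilde O\Big(\frac{H^5}{K\mu_{\sf avg}\varepsilon^2}\Big),$$
respectively, where $C_{\sf het}\le K$ measures heterogeneity. Their theory requires synchronization periods short enough to keep the local tables close together. Their experiments use longer periods and fully specialized agents, each playing a single action. Two questions arise in that regime.

- *Is centralized Q-learning the limit?* Q-learning needs order $H^4$ samples, whereas the minimax order is $H^3$ (Li et al., 2024). Can specialization and infrequent communication remove this loss?
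- *Is importance averaging really better?* The two bounds above are both upper bounds. Does the factor $C_{\sf het}$ persist when equal averaging is optimally tuned?

| sampling | algorithm and reference | samples per agent $\times\,\varepsilon^2$ | rounds |
|---|---|---|---|
| generative model | variance-reduced Fed-DVR-Q (Salgia and Chi, 2024) | $\widetilde O(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^3/K)$ | $\widetilde O(H)$ |
| Markovian | ImAvg (Woo et al., 2023) | $\widetilde O(H^5/\nu)$ | $\widetilde O(H\max\{K,H\}/\mu_{\sf avg})$ |
| Markovian | centralized Q-learning (Theorem 2) | $\Omega(H^4/\nu)$ | every step |
| Markovian | EqAvg (Theorem 2) | $\Omega(\min\{Km,H\}H^3/\nu)$ | $\Omega(Km)$ |
| Markovian | **ImAvg (Theorems 1 and 2)** | $\widetilde\Theta(mH^3/\nu)$ | $\widetilde\Theta(m)$ |

*Table 1: Complexities for small $\varepsilon$, with $\nu=K\mu_{\sf avg}$. The last three rows concern deterministic behavior policies with $\mu_{\sf own}=K\mu_{\sf avg}$ and handoff number at most $m$ (Section 3.1).*

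### 1.2 Summary of contributions

- *An upper bound below the centralized rate.* For every MDP and every team of nearly deterministic agents with collective coverage, ImAvg achieves horizon dependence $mH^3$ in $\widetilde O(m)$ rounds (Theorem 1). For deterministic agents this is never worse than $H^4$, and it can be as small as $H^3$.
- *A sample cost of communication.* With $R$ rounds, both averaging rules need order $H^3\min\{R,H\}$ samples in the worst case, for every constant learning rate (Theorem 2). ImAvg needs order $m$ rounds, so Theorem 1 is tight up to logarithms.
- *A separation between the averaging rules.* EqAvg needs order $Km$ rounds, and the additional rounds cost samples. Its loss is at least of order $C_{\sf het}=K$, up to logarithms, whenever $Km\le H$.

### 1.3 Related work

**Single-agent Q-learning.** Overestimation was identified by Thrun and Schwartz (1993). Li et al. (2024) proved the orders $H^4$ for Q-learning and $H^3$ for synchronous TD learning. One of our hard instances borrows their device of two tied actions. Variance reduction (Wainwright, 2019) attains the minimax rate of Azar et al. (2013), and Peng (2026) obtains cubic horizon dependence for asynchronous TD learning.

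**Federated Q-learning.** For identical agents with generative models, Salgia and Chi (2024) showed that overestimation precludes any speedup below $\widetilde\Omega(H)$ rounds. Communication reduces overestimation in their setting and increases it in ours. Maity and Mitra (2026) treat partial coverage and corrupted agents using one Bellman backup per round. Their basic guarantee has order $H^5$ with $\widetilde O(H)$ rounds.

**Decomposition and optimal stopping.** The closest predecessor of our handoff number is the leakage probability $p_{\max}$ of Jin et al. (2024), whose agents solve local MDPs on regions of the state space. They use $\widetilde O(p_{\max}H)$ rounds. Their sample bound scales as $(p_{\max}H)^3H^3$ with a minimax-optimal local solver and as $(p_{\max}H)^3H^4$ with Q-learning. Our bound is linear in the number of handoffs and uses ordinary Q-learning updates.

Between synchronizations, a deterministic agent solves an optimal stopping problem, as in Tsitsiklis and Van Roy (1999) and Bertsekas and Yu (2012). Lemma 7 is a pathwise counterpart of the on-policy contraction in the former work. The quadratic correction in Appendix B.1 is a form of the total-variance argument of Azar et al. (2013).

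**Notation.** We write $y_+=\max\{y,0\}$. The symbols $\gtrsim$ and $\asymp$ hide universal constants, and a tilde hides logarithmic factors.

## 2 Model and background

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with deterministic rewards in $[0,1]$. Write $x=(s,a)$ for an element of $\mathcal X=\mathcal S\times\mathcal A$. A table $Q$ has value function $V(s)=\max_aQ(s,a)$. The optimal table $Q^\star$ is the fixed point of the Bellman operator
$$\mathcal TQ(x)=r(x)+\gamma\,\mathbb E_{s'\sim P(\cdot|x)}V(s').$$
We fix a deterministic optimal policy $\pi^\star$.

## 3 Federated Q-learning with specialized agents: algorithm and theory

### 3.1 Problem setting

Agent $k\in\{1,\dots,K\}$ generates a trajectory $x_t^k=(s_t^k,a_t^k)$ from a stationary behavior policy, independently of the other agents. Each chain is uniformly ergodic, with a stationary distribution $\mu^k$ that may have zero entries. Let $t_{\sf mix}\ge1$ bound all their $1/4$-mixing times in total variation.

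**Coverage.** Define
$$\mu^+(x)=\max_k\mu^k(x),\qquad \mu_{\sf own}=\min_x\mu^+(x),\qquad \mu_{\sf avg}=\min_x\frac1K\sum_k\mu^k(x),$$
and $C_{\sf het}=\max_x K\mu^+(x)/\sum_k\mu^k(x)$. We assume $\mu_{\sf avg}>0$. If at most $d$ agents cover any one pair, then $K\mu_{\sf avg}/d\le\mu_{\sf own}\le K\mu_{\sf avg}$. In particular, disjoint coverage gives $\mu_{\sf own}=K\mu_{\sf avg}$.

**Specialization.** For each agent and state, designate one *main* action and call the others *side* actions. Let $\rho$ be the smallest number such that, for every agent $k$:

- a side action is played with probability at most $\rho$ at every state;
- every side pair $x$ has $\mu^k(x)\le\rho\,\mu_{\sf own}$.

Deterministic behavior policies have $\rho=0$.

**Handoffs.** The *owners* of $x$ are the agents in $\mathcal K(x)=\{k:\mu^k(x)\ge\mu^+(x)/6\}$. Let $\chi(x,x')=\mathbb 1\{\mathcal K(x)\not\subseteq\mathcal K(x')\}$. For a trajectory that starts at $x_0=x$ and then follows $\pi^\star$, put
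$$h(x)=\mathbb E\sum_{t\ge1}\gamma^t\chi(x_{t-1},x_t),\qquad m_\star=1+\max_xh(x)\in[1,H].$$
We call $m_\star$ the *handoff number*. If agent $k$ always plays action $k$, then $h$ is the expected discounted number of action changes. If one agent is the sole owner of all pairs $(s,\pi^\star(s))$, then $m_\star\le2$, whatever the MDP.

### 3.2 Algorithm description

The algorithms of Woo et al. (2023) run $R$ rounds of $\tau$ steps, using $T=R\tau$ samples per agent. Each agent begins a round with the global table. At step $t$ it changes one entry:
$$Q^k(x_t^k)\leftarrow(1-\eta)Q^k(x_t^k)+\eta\big(r(x_t^k)+\gamma V^k(s_{t+1}^k)\big).\tag{1}$$
The next global table is $Q(x)=\sum_k\alpha^k(x)Q^k(x)$. If $N^k(x)$ counts agent $k$'s visits during the round, the weights are
$$\text{EqAvg:}\quad\alpha^k(x)=\frac1K,\qquad\qquad \text{ImAvg:}\quad\alpha^k(x)=\frac{(1-\eta)^{-N^k(x)}}{\sum_{l}(1-\eta)^{-N^l(x)}}.$$
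The output $Q_T$ is the last global table.

*Centralized Q-learning* keeps a single table and applies the average of the $K$ temporal-difference updates at every step. It coincides with EqAvg at $\tau=1$.

### 3.3 Performance guarantee with importance averaging

**Theorem 1 (Sample complexity of ImAvg).** *Let $\delta\in(0,1)$, $\varepsilon\in(0,H]$ and $0\le Q_0\le Q^\star$. Let $m\in[m_\star,H]$, and suppose that $\rho\le m/(252H\log 2K)$. Set*
$$R=\Big\lceil6m\log\frac{3H}\varepsilon\Big\rceil,\qquad \eta=\frac{10^{-4}}{L}\min\Big\{\frac{\varepsilon^2}{H^2R},\frac1H,\frac1{t_{\sf mix}}\Big\},\qquad \tau=\Big\lceil\frac{2H}m\Big\rceil\Big\lceil\frac{12\log2K}{\eta\mu_{\sf own}}\Big\rceil,$$
*where $L\ge\log(16K|\mathcal X|T/\delta)$. Then ImAvg satisfies $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

Since $T$ grows linearly in $L$, a logarithmic $L$ is admissible. The sample size per agent is then
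$$T=\widetilde O\Big(\frac{mH^3}{\mu_{\sf own}\varepsilon^2}+\frac{H(H+t_{\sf mix})}{\mu_{\sf own}}\Big).\tag{2}$$

**Linear speedup with a shorter horizon.** With disjoint coverage, the leading term of (2) is $mH^3/(K\mu_{\sf avg}\varepsilon^2)$. This improves the bound of Woo et al. (2023) by a factor $H^2/m\ge H$. No action gap is assumed, and the initialization $Q_0=0$ is always allowed.

**Communication efficiency.** The number of rounds does not depend on $K$, the coverage or the mixing time, except through $m$.

### 3.4 Lower bounds

**Theorem 2 (Sample cost of communication).** *There are universal constants $c,m_0,\nu_0>0$ with the following property. Let $K\ge3$, $m_0\le m\le H$ and $0<\nu\le\nu_0$. There are two instances, each with two states, two actions, deterministic behavior policies, and*
$$m_\star\le m,\qquad \nu\le\mu_{\sf own}=K\mu_{\sf avg}\le\nu/c,\qquad C_{\sf het}=K,$$
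*such that the following holds for all $\varepsilon\le\varepsilon_0(H,K,m,\nu)$. Run ImAvg or EqAvg from $Q_0=0$ with any $\eta\in(0,1)$, $\tau$ and $R$. If $\mathbb E\|Q_T-Q^\star\|_\infty\le\varepsilon$ on both instances, then*
$$T\ge c\,\frac{H^3\min\{R,H\}}{\nu\varepsilon^2},\qquad\qquad R\ge\begin{cases}c\,m\log(1/\varepsilon)&\text{for ImAvg},\\ c\,Km\log(1/\varepsilon)&\text{for EqAvg}.\end{cases}$$

Taking $\delta=\varepsilon/H$ in Theorem 1 gives expected error at most $2\varepsilon$, so the two theorems are directly comparable.

**Federation beats centralization.** Centralized Q-learning has $R=T$, and therefore needs $T\gtrsim H^4/(\nu\varepsilon^2)$. ImAvg needs $\widetilde\Theta(mH^3/(\nu\varepsilon^2))$ samples from the same trajectories, which is fewer by a factor $\widetilde\Omega(H/m)$.

**Importance averaging beats equal averaging.** Every tuning of EqAvg needs $T\gtrsim H^3\min\{Km,H\}/(\nu\varepsilon^2)$. This exceeds (2) by a factor $\widetilde\Omega(\min\{C_{\sf het},H/m\})$.

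**Minimax optimality for bounded $m$.** Consider the tie instance of Section 4.3. Multiplying $p$ by $1+\Theta(\varepsilon/H)$ changes $Q^\star$ by $\Theta(\varepsilon)$, at a Kullback–Leibler cost of $O(\varepsilon^2/H^3)$ per visit to $u$. By the usual two-point argument, every estimator needs $T\gtrsim H^3/(\nu\varepsilon^2)$.

## 4 Analysis outline

### 4.1 Basic facts

We write $Q_{[j]}$ for the global table after $j$ rounds. Define the *exact-backup iterates* $\bar Q$ by replacing the target in (1) with $\mathcal T\bar Q^k(x_t^k)$. They use the same initialization, visited pairs and averaging weights as $Q$. All tables stay in $[0,H]$. If $Q_0\le Q^\star$, monotonicity of $\mathcal T$ also gives $\bar Q\le Q^\star$ throughout.

### 4.2 Proof of Theorem 1

**Step 1: visit counts.** Divide each round into $\lceil2H/m\rceil$ frames of length $n=\lceil12\log(2K)/(\eta\mu_{\sf own})\rceil$. For every agent, apply Lemma 6 (Appendix A) with $\delta'=\delta/(4KT)$:

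- to every frame and pair, with threshold $\max\{\mu^k(x),\mu^+(x)/6\}$;
- to every round and side pair, with threshold $1/(6\eta\tau)$.

The second threshold is admissible because $\eta\tau\rho\mu_{\sf own}\le42\rho(H/m)\log2K\le1/6$. In both cases, length times threshold is at least $1/(6\eta)\ge443t_{\sf mix}L$. Hence, with probability at least $1-\delta/2$:

- **(a)** Every owner of $x$ visits $x$ at least $n\mu_{\sf own}/12\ge(\log2)/\eta$ times in every frame.
- **(b)** In every round, the owners of $x$ have total weight at least $1/2$.
- **(c)** No agent visits any of its side pairs more than $1/(3\eta)$ times in a round.

For (b), a most frequent visitor has at least $\tau\mu^+(x)/2$ visits, and a non-owner has at most $\tau\mu^+(x)/4$. Each non-owner therefore has weight at most $e^{-\eta\tau\mu_{\sf own}/4}\le1/(2K)$.

**Step 2: the sampling error.** The main estimate says that each round adds only $O(H^2\eta L)$ to the bound on the *squared* error, however long the round is. It is proved in Appendix B.1.

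**Lemma 1.** *Suppose that $\eta\le1/H$, $\rho\le R/H$ and $L\ge\log(16K|\mathcal X|T/\delta)$. Outside an event of probability $\delta/2$, property (c) implies*
$$\|Q_T-\bar Q_T\|_\infty\le48H\sqrt{\eta RL}.$$

**Step 3: the exact-backup error.** The following lemma is proved in Appendix B.2.

**Lemma 2.** *Properties (a) and (b) imply $\|Q^\star-\bar Q_T\|_\infty\le\frac32He^{-R/(6m)}$.*

**Step 4: combining the bounds.** Since $R\ge m$, Lemma 1 applies. The choices of $\eta$ and $R$ make each of the two errors at most $\varepsilon/2$. ∎

### 4.3 Proof of Theorem 2

Let $\Lambda$ be a large universal constant. Take $m_0=\Lambda$ and $\nu_0=1/(2\Lambda)$, and put $\mu=\Lambda\nu\le1/2$. All agents start from their stationary distributions. Here and in Appendix C, the constants in $O_*$ may depend on $(H,K,m,\nu)$ but not on $(\varepsilon,\eta,\tau,R)$. The symbol $\widetilde O_*$ also hides powers of $\log(1/\varepsilon)$.

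**Step 1: the two instances.** Both have action set $\{1,2\}$.

*The tie instance* has states $u$ and $g$.

- At $u$, either action moves to $g$ with probability $p=1/H$ and otherwise stays.
- At $g$, action 2 stays. Action 1 moves to $u$ with probability $p\mu/(1-\mu)$ and otherwise stays.
- The reward is $1$ at $(g,2)$ and $0$ elsewhere.
- Agent $k\in\{1,2\}$ plays $k$ at $u$ and $1$ at $g$. The other agents play $1$ at $u$ and $2$ at $g$, so they never leave $g$.

Here $\mu_{\sf own}=K\mu_{\sf avg}=\mu$ and $m_\star\le3$.

*The relay instance* has states $1$ and $2$, with $r(s,a)=\mathbb 1\{a=s\}$.

- The rewarded action changes the state with probability $q=m/(2H)$. The other action changes it with probability $q\nu/(1-\nu)$.
- Agent $k\in\{1,2\}$ always plays $k$. The other agents always play the unrewarded action.

Here $\mu_{\sf own}=K\mu_{\sf avg}=\nu$ and $m_\star\le2+qH\le m$.

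For $k\in\{1,2\}$, agent $k$ is the only visitor of $(u,k)$ in the first instance and of $(k,k)$ in the second. Thus $C_{\sf het}=K$. A sole visitor with $n$ visits has weight
$$\alpha(n)=\frac1K\quad\text{(EqAvg)},\qquad\qquad\alpha(n)=\frac1{1+(K-1)(1-\eta)^n}\quad\text{(ImAvg)}.$$
Define
$$\bar\alpha=\alpha(\mu\tau)\in[1/K,1],\qquad D=\eta\mu\tau,\qquad\kappa=\min\{D/H,1\}.$$
The next three lemmas assume the hypothesis of Theorem 2 and are proved in Appendix C.

**Step 2: constraints on the tuning.**

**Lemma 3.** *The learning rate satisfies $\eta=O_*(\varepsilon)$.*

**Lemma 4.** *ImAvg has $R\ge\frac m{16}\log\frac1\varepsilon$, and EqAvg has $R\ge\frac{Km}{16}\log\frac1\varepsilon$. Both satisfy*
$$R\bar\alpha\kappa\ge\frac\Lambda{32}\log\frac1\varepsilon.\tag{3}$$

**Step 3: overestimation.** Inequality (3) ensures that the tie instance forgets its initialization. The negative initial error therefore cannot cancel the overestimation.

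**Lemma 5.** *If $T\le H^4/(\nu\varepsilon^2)$, then on the tie instance*
$$\mathbb EQ_T(u,1)-Q^\star(u,1)\gtrsim\sqrt{\frac{H^3\min\{R,H\}}{\mu T}}.$$

If $T>H^4/(\nu\varepsilon^2)$, the claimed bound on $T$ already holds. Otherwise it follows from Lemma 5, whose left side is at most $\varepsilon$. Lemma 4 gives the bounds on $R$. ∎

## 5 Discussions

For specialized agents, synchronization carries values across the boundaries of their coverage, and it also lets the maximum select fresh noise. The first effect requires about $m$ rounds. The second costs order $H^3/(\mu_{\sf own}\varepsilon^2)$ samples per round. Several limits of the result suggest further work.

- *Other centralized methods.* Our separation concerns Q-learning with a constant learning rate. An unrestricted central learner could simulate ImAvg or use variance reduction.
- *Randomized and duplicated agents.* Theorem 1 permits only limited exploration, and $\mu_{\sf own}$ gives no credit for copies of an agent. We have not determined the trade-off for general teams.
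- *Adaptive tuning.* The schedule uses $m$, $\mu_{\sf own}$ and $t_{\sf mix}$. It would be useful to choose the synchronization times from the data.

## Appendix A: Preliminaries

Auxiliary symbols in the appendices are local to the proof in which they are defined.

**Lemma 6** (Woo et al., 2023, Lemma 9). *Consider a uniformly ergodic chain on $\mathcal X$ with stationary distribution $\mu$, mixing time at most $t_{\sf mix}$, and any initial state. Let $\theta\ge\mu(x)$ and $n\theta\ge443\,t_{\sf mix}\log(4|\mathcal X|/\delta')$. With probability at least $1-\delta'/|\mathcal X|$, the number of visits to $x$ in $n$ steps is within $n\theta/2$ of $n\mu(x)$.*

The next lemma uses the fact that a trajectory leaves each pair it enters. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on $\mathcal F_t$.

**Lemma 7.** *Let $\eta\le1/2$ and $\lambda>0$. Let $x_t\in\mathcal X$ be $\mathcal F_t$-measurable and $Z_t$ be $\mathcal F_{t+1}$-measurable, with*
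$$\lambda|Z_t-\mathbb E_tZ_t|\le1,\qquad\mathbb E_tZ_t+3\lambda\mathrm{Var}_tZ_t+\eta^2/\lambda\le0.\tag{4}$$
*Start from $F_0=0$, and at step $t$ change only the entry $x_t$:*
$$F_{t+1}(x_t)=(1-\eta)F_t(x_t)+\eta F_t(x_{t+1})_++\eta Z_t.$$
*Then $\max_{t\le\tau,\,x}F_t(x)\le2\eta L/\lambda$ with probability at least $1-2(|\mathcal X|+\tau)e^{-L}$.*

*Proof.* Define
$$\Psi_t=\exp\Big(\frac{\lambda(1-\eta)}\eta F_t\Big),\qquad M_t=\sum_x\Psi_t(x)-\eta\Psi_t(x_t).$$
Convexity of the exponential gives
$$\Psi_{t+1}(x_t)\le(1-\eta)\Psi_t(x_t)e^{\lambda Z_t}+\eta\big(\Psi_t(x_{t+1})+1\big).$$
If $x_{t+1}\ne x_t$, then $M_{t+1}-M_t=\Psi_{t+1}(x_t)-(1-\eta)\Psi_t(x_t)-\eta\Psi_t(x_{t+1})$. Otherwise, $M_{t+1}-M_t=(1-\eta)(\Psi_{t+1}(x_t)-\Psi_t(x_t))$. With $W=1-\eta\mathbb 1\{x_{t+1}=x_t\}\in[1/2,1]$, both cases yield
$$M_{t+1}-M_t\le(1-\eta)\Psi_t(x_t)\,W(e^{\lambda Z_t}-1)+\eta.$$

Let $\zeta=Z_t-\mathbb E_tZ_t$ and $v=\mathrm{Var}_tZ_t$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\mathbb E_t[W\zeta]\le\eta\sqrt v$. Hence
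$$\mathbb E_t[We^{\lambda\zeta}]\le\mathbb E_tW+\lambda\eta\sqrt v+\lambda^2v\le(\mathbb E_tW)\,e^{\eta^2+3\lambda^2v}.$$
By (4), $\mathbb E_t[W(e^{\lambda Z_t}-1)]\le0$. Thus $M_t+\eta(\tau-t)$ is a nonnegative supermartingale that starts below $|\mathcal X|+\tau$. If some $F_t(x)$ exceeds $2\eta L/\lambda$, then $M_t\ge e^L/2$. Ville's maximal inequality completes the proof. ∎

## Appendix B: Proofs for the upper bound (Section 3.3)

### B.1 Proof of Lemma 1

Set
$$\kappa=\frac{12\sqrt{\eta RL}}H,\qquad\lambda=\frac\kappa{24},\qquad b=\frac{2\eta L}\lambda,\qquad\phi(y)=3H^2-y^2.$$
If $\kappa H>1/2$, the claimed bound exceeds $H$ and is trivial. So assume $\kappa H\le1/2$, which gives $\eta L\le1/576$.

Fix a sign $\varsigma\in\{-1,1\}$. We show by induction on $j$ that
$$\varsigma(Q_{[j]}-\bar Q_{[j]})\le\kappa\phi(\bar Q_{[j]})+3bj.\tag{5}$$
This suffices, because $3\kappa H^2+3bR=48H\sqrt{\eta RL}$. The case $j=0$ is clear. Since $\phi$ is concave, averaging preserves inequalities of the form (5). It remains to show that each agent loses at most $3b$ during one round.

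**Step 1: a recursion with negative drift.** Fix the agent and the round, and index its steps by $0\le t<\tau$. The function $G(y)=y+\varsigma\kappa\phi(y)$ is nondecreasing and $2$-Lipschitz on $[0,H]$. Define
$$E_t=\varsigma\big(Q_t-G(\bar Q_t)\big)-3bj,\qquad y_t=\mathcal T\bar Q_t(x_t),$$
$$Y_t=\varsigma\big(r(x_t)+\gamma G(\bar V_t(s_{t+1}))-G(y_t)\big).$$
Then $E_0\le0$ by (5). Concavity of $\phi$ and the fact that $G$ commutes with maxima give
$$E_{t+1}(x_t)\le(1-\eta)E_t(x_t)+\eta\max_aE_t(s_{t+1},a)_++\eta Y_t.\tag{6}$$

Write $V'=\bar V_t(s_{t+1})$ and $v_t=\mathrm{Var}_tV'$. Since $y_t=r(x_t)+\gamma\mathbb E_tV'\le H$, we have $y_t^2\le\gamma(\mathbb E_tV')^2+2H$. Therefore
$$\mathbb E_tY_t=\kappa\big(-3H+y_t^2-\gamma\mathbb E_tV'^2\big)\le-\kappa(H+\gamma v_t),\qquad\mathrm{Var}_tY_t\le4\gamma v_t.$$

**Step 2: applying Lemma 7.** Let $\sigma_t$ indicate that $a_t$ is a side action, and put $Z_t=Y_t+b\sigma_{t+1}$. The first condition in (4) holds because $\lambda(2H+b)\le1$.

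For the second, use $\mathrm{Var}_tZ_t\le8\gamma v_t+2\rho b^2$ and $6\lambda b\le1$ to obtain
$$\mathbb E_tZ_t+3\lambda\mathrm{Var}_tZ_t+\frac{\eta^2}\lambda\le-\kappa H+2\rho b+\frac{\eta^2}{\lambda}=\frac{-144\eta RL/H+96\rho\eta L+24\eta^2}\kappa.$$
This is nonpositive because $\rho\le R/H$ and $\eta\le1/H$.

Let $F$ be the process of Lemma 7 driven by $Z$. A union bound gives $F\le b$ for all agents, rounds and signs, except with probability $4KR(|\mathcal X|+\tau)e^{-L}\le\delta/2$.

**Step 3: comparison.** Assume $F\le b$ and property (c). Let $N_t(x)$ count visits before step $t$ of the round. We claim that
$$E_t(x)\le F_t(x)+3b\eta N_t(x)\le2b\quad\text{on side pairs},$$
$$E_t(x)\le F_t(x)+2b\le3b\quad\text{on main pairs}.$$
Both hold at $t=0$. If they hold at time $t$, then
$$\max_aE_t(s_{t+1},a)_+\le\min\big\{3b,\ 2b+F_t(x_{t+1})_++b\sigma_{t+1}\big\}.$$
Substitute the first bound into (6) when $x_t$ is a side pair, and the second when it is a main pair. Comparison with the recursion for $F$ gives the claim at time $t+1$. Thus $E_\tau\le3b$, which completes the induction. ∎

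### B.2 Proof of Lemma 2

Let $B=Q^\star-\bar Q\ge0$. Given $x$, write $x'=(s',\pi^\star(s'))$ with $s'\sim P(\cdot|x)$. After a local update at $x$, the new error is at most
$$(1-\eta)B(x)+\eta\gamma\,\mathbb EB(x').$$
The function $w=2m+h$ takes values in $[2m,3m]$ and satisfies
$$w(x)=\frac{2m}H+\gamma\,\mathbb E\big[w(x')+\chi(x,x')\big].$$

Suppose that $B\le Cw$ at the start of a round. By homogeneity, take $C=1$. Since $\gamma\mathbb Ew(x')\le w(x)$, every local table satisfies $B\le w$ throughout the round.

Fix an agent. Suppose that, at the start of a frame, $B\le w-\Delta$ on all pairs it owns, where $0\le\Delta\le1$. If it owns $x$ and $\chi(x,x')=0$, then it also owns $x'$. Hence
$$\gamma\mathbb EB(x')\le w(x)-\frac{2m}H-\gamma\mathbb E\big[\chi+\Delta(1-\chi)\big]\le w(x)-\Delta-\frac mH.$$
The bound $B\le w-\Delta$ therefore persists during the frame. By (a), the old value of each owned entry has weight at most $1/2$ at the end of the frame. The bound then improves to $w-\Delta-m/(2H)$.

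After $\lceil2H/m\rceil$ frames, $B\le w-1$ on owned pairs. By (b), the next global table satisfies
$$B\le w-\frac12\le\Big(1-\frac1{6m}\Big)w.$$
Initially $B\le Hw/(2m)$. Iterating over $R$ rounds and using $w\le3m$ proves the lemma. ∎

## Appendix C: Proofs for the lower bounds (Section 3.4)

### C.1 Proof of Lemma 3

We first record some facts about the tie instance. Put
$$\beta=1-\gamma(1-p)=1-\gamma^2\in[1/H,2/H].$$
Both actions at $u$ have optimal value $q^\star=\gamma pH/\beta\in[H/3,H/2]$.

Let $v_j=Q_{[j]}(g,2)$. Agents $3,\dots,K$ visit this pair at every step and have total weight at least $1/3$. Thus $v_j$ is deterministic and nondecreasing. Using $1-e^{-y}\ge\min\{y,1\}/2$,
$$d_j:=H-v_j\le H\Big(1-\tfrac13\big(1-(1-\eta/H)^\tau\big)\Big)^j\le He^{-j\kappa/6}.\tag{7}$$
By induction, during the round that starts from $Q_{[j]}$, the other three entries held by agents 1 and 2 are at most $\gamma v_j$. These agents therefore have $V(g)=v_j$ and $V(u)\le\gamma v_j$.

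In particular $Q_T(u,1)\le v_{R-1}$, so accuracy forces $v_{R-1}\ge q^\star-\varepsilon\ge H/4$. On the event $s^1_{T-1}=u$, which has probability $\mu$, condition on all the data except agent 1's last transition. The weights do not depend on that transition. Its two outcomes have probability at least $p$ each, and they give values of $Q_T(u,1)$ that differ by at least
$$\frac{\eta\gamma}K(1-\gamma)v_{R-1}\ge\frac{\eta\gamma}{4K}.$$
Hence $\varepsilon\ge\mu p\eta\gamma/(4K)$. ∎

### C.2 Proof of Lemma 4

Consider the relay instance, and let $B^k=H-Q(k,k)$ be the error at $(k,k)$. Unrewarded entries never exceed $\gamma H=H-1$. Hence $H-V(s)\ge\min\{B^s,1\}$.

**Step 1: a pathwise bound.** Suppose that a round starts with $B^1,B^2\ge b$, where $b\le1$. For agent $k\in\{1,2\}$, let $I_t$ indicate a visit to state $k$, and let $J_t$ indicate an exit from it. Define
$$y_0=0,\qquad y_{t+1}=(1-\eta J_t)y_t+\eta\ell I_t,\qquad\ell=\log(1/\gamma)\le2/H.$$
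This agent never updates $B^{3-k}$. By induction, its local error satisfies $B_t^k\ge be^{-y_t}$, since at a visit
$$(1-\eta)e^{-y_t}+\eta e^{-\ell-(1-J_t)y_t}\ge e^{-y_{t+1}}.$$
By convexity again, averaging leaves $B^k\ge be^{-\alpha(N)y_\tau}$, where $N=\sum_{t<\tau}I_t$.

Start from $b=1$ and multiply these factors over both agents and all rounds. Stationarity and Jensen's inequality give
$$\log(1/\varepsilon)\le2R\,\mathbb E[\alpha(N)y_\tau].\tag{8}$$

**Step 2: bounding $\mathbb Ey_\tau$.** We have
$$y_\tau=\eta\ell\sum_{t<\tau}I_t\prod_{t<i<\tau}(1-\eta J_i),$$
so $\mathbb Ey_\tau\le2\eta\nu\tau/H$.

For a second bound, read the stationary two-state chain backwards from time $\tau-1$. It is reversible, so each sojourn in state $k$ has mean length $1/q$. For $i\ge2$, a visit in the $i$th most recent sojourn is followed by at least $i-2$ exits. Therefore
$$\mathbb Ey_\tau\le\frac{\eta\ell}q\Big(1+\frac1\eta\Big)\le\frac8m.$$
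Substituting into (8) gives both bounds on $R$. The two estimates together also give $\mathbb Ey_\tau\le8\kappa/\Lambda$.

**Step 3: replacing the random weight.** If $\eta\tau\le1/2$, then $\alpha(N)\le(1-\eta)^{-\tau}\bar\alpha\le2\bar\alpha$.

Otherwise, $\alpha(N)\le\bar\alpha$ unless $N>\mu\tau\ge2\nu\tau$. By Chebyshev's inequality this event has probability $O_*(1/\tau)$. Since $y_\tau\le\eta\tau$, it contributes $O_*(\eta)$ to the expectation in (8). This is negligible by Lemma 3, because $\bar\alpha\kappa\ge\mu/(2HK)$ in this case.

In both cases $\mathbb E[\alpha(N)y_\tau]\le16\bar\alpha\kappa/\Lambda$, which proves (3). ∎

### C.3 An averaged system for the tie instance

Assume that $T\le H^4/(\nu\varepsilon^2)$. By (3), $\eta\mu T\ge H$. Together with Lemma 3, this gives
$$\varepsilon^2=O_*(\eta),\qquad\eta=O_*(\varepsilon).\tag{9}$$

Put $\lambda=\eta\mu$, so that $D=\lambda\tau$. For inputs $(\phi,\psi)$, define the following *averaged system* in two coordinates $k=1,2$. In round $j$, the local value starts at $X^k_{[j]}$, takes $\tau$ steps, and is then averaged:
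$$\begin{aligned}X^k_{t+1}&=(1-\lambda)X^k_t+\lambda(1-\beta)\max\{X^k_t,X^{3-k}_{[j]}\}+\eta\phi^k_t,\\ X^k_{[j+1]}&=(1-\bar\alpha)X^k_{[j]}+\bar\alpha X^k_{\rm end}+\psi^k_j.\end{aligned}\tag{10}$$
We will use the per-round factors
$$\varrho_0=1-\bar\alpha\big(1-(1-\lambda\beta)^\tau\big)\le e^{-\bar\alpha\kappa/2},\qquad\varrho_1=1-\bar\alpha\big(1-(1-\lambda)^\tau\big).$$

Let $e^k=Q^k(u,k)-q^\star$. Suppressing $k$, let $I_t$ and $J_t$ now indicate visits to and exits from $u$. Then
$$\xi_t=\gamma(H-q^\star)(J_t-pI_t)$$
is a martingale difference with $\mathbb E\xi_t^2\asymp\mu H$. By (1), $e$ solves (10) with inputs
$$\phi_t=\xi_t-\gamma J_td_j+f_t,\qquad\psi_j=(\alpha(N_j)-\bar\alpha)(e_{\rm end}-e_{[j]}),\tag{11}$$
where $N_j$ counts the visits to $u$ in round $j$ and
$$f_t=(\mu-I_t)e_t+\big(\gamma(I_t-J_t)-\mu(1-\beta)\big)\max\{e_t,e^{3-k}_{[j]}\}.$$

**Lemma 8.** *Let $j_0\ge R/2$. Let $X$ solve (10) with inputs $(\xi,0)$, starting from $X_{[j_0]}=e_{[j_0]}$. Then $\mathbb E|e^1_{[R]}-X^1_{[R]}|=\widetilde O_*(\eta)$.*

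*Proof.* Suprema below cover both coordinates and all local and global values. Since $T=O_*(\varepsilon^{-2})$, the concentration bounds can be made to hold simultaneously with probability at least $1-\varepsilon^2$.

**Step 1: stability.** Consider two solutions $X,X'$ with equal initial values. Let $U$ start at zero and solve (10) with the maximum term deleted, driven by the difference of their inputs. Each value of $X-X'-U$ is a convex combination of zero and terms of magnitude at most $(1-\beta)\sup|X-X'|$. Hence
$$\sup|X-X'|\le\beta^{-1}\sup|U|.\tag{12}$$

Each value of $U$ has the form $\eta\sum_t\omega_t\phi_t+\sum_j\omega'_j\psi_j$. The weights are deterministic, lie in $[0,1]$, and satisfy $\sum_t\omega_t\le1/\lambda$. If a round is followed by $i$ completed rounds, its weights are at most $\varrho_1^i$. With $\bar D=\min\{D,1\}$, it follows that
$$\text{a sum containing at most one weight per round is }O_*(1/\bar D).\tag{13}$$
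By Azuma's inequality, the input $\xi$ contributes $\widetilde O_*(\sqrt\eta)$ to $U$.

**Step 2: the inputs $f$ and $\psi$.** Fix a deterministic $A\in[\sqrt\eta,H]$. We claim that, on the event that $|e|\le A$ and $d_j\le A$ over the rounds considered, $f$ and $\psi$ contribute $\widetilde O_*(A\sqrt\eta)$ to $U$.

Each of the two terms of $f_t$ has the form $a_th_t$. Here $a_t$ is a bounded function of $(s_t,s_{t+1})$ with stationary mean zero, and $h_t$ is adapted. The factor $h_t$ changes by $O_*(\eta)$ at a local step and by $O_*(\bar D)$ at a synchronization. We may clip it to $[-A,A]$.

By geometric ergodicity, choose a lag $n=\widetilde O_*(1)$ with $|\mathbb E_{t-n}a_t|\le\eta$. Drop the first $n$ terms and replace $h_t$ by $h_{t-n}$. The dropped terms and the local changes cost $O_*(\eta n)$. The synchronizations also cost $O_*(\eta n)$, by (13) applied to each of the $n$ offsets after a synchronization.

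Now split the remaining sum into residue classes modulo $n+1$. Removing the conditional means costs $O_*(\eta)$ and leaves a martingale in each class. Azuma's inequality bounds their total by $\widetilde O_*(A\sqrt\eta)$.

For $\psi$, the same splitting argument gives $|N_j-\mu\tau|=\widetilde O_*(\sqrt\tau)$, now taking the lag so that the conditional means are at most $1/T$. Also $0\le\alpha'(y)\le2K\eta e^{-\eta y}$. When $D>1$ we have $\tau>1/\eta$, so $N_j\ge\mu\tau/2$. Consequently, for every $D$,
$$|\alpha(N_j)-\bar\alpha|=\widetilde O_*\big(\sqrt{\eta\bar D}\big).$$
If $D>1$, then $|e_{\rm end}-e_{[j]}|\le2A$. If $D\le1$, summing the local increments bounds it by $O_*(DA)+\widetilde O_*(\sqrt{\eta D})$. Thus $\psi_j=\widetilde O_*(A\sqrt\eta\,\bar D)$ in both cases, and (13) proves the claim.

**Step 3: the error is small in the second half.** Let $X^0$ start at $-q^\star$ in round $0$ and solve (10) with inputs $(-\gamma J_td_j,0)$. Then $X^0\le0$.

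Replacing each maximum by its first argument gives a linear lower bound on $X^0$, with per-round factor $\varrho_0$. Under a constant input $-d$, this linear system has fixed point $-d/(\mu\beta)$. In particular $X^0\ge-O_*(1)$ throughout.

For large $\Lambda$, (3) and (7) give $d_j\le H\varepsilon^2$ when $j\ge R/4$, and also $\varrho_0^{R/4-1}=O(\varepsilon^2)$. Hence $|X^0|=O_*(\varepsilon^2)$ in rounds $j\ge R/2$. By (12) and Step 2 with $A=H$, we obtain $|e|=\widetilde O_*(\sqrt\eta)$ in those rounds.

**Step 4: conclusion.** Compare $e$ with $X$ from round $j_0$ onwards. Apply Step 2 with $A=\widetilde O_*(\sqrt\eta)$. The input $-\gamma J_td_j$ contributes $O_*(\varepsilon^2)$. By (9) and (12), $\sup|e-X|=\widetilde O_*(\eta)$.

Both processes are always $O_*(1)$; for $X$, apply (12) against the solution with zero input. The exceptional event therefore adds only $O_*(\varepsilon^2)$ to the expectation. ∎

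### C.4 Proof of Lemma 5

We bound the mean of the process $X$ in Lemma 8 from below, over blocks of rounds specified shortly. By symmetry, its two coordinates have a common mean $z$ at the start of a block.

**Step 1: two linear lower bounds.** Say that a coordinate *keeps* at a step if the maximum in (10) is replaced by its first argument, and *switches* if it is replaced by the second. By monotonicity, every deterministic schedule of these choices gives a pathwise lower bound.

Let coordinate 2 always keep. Let $S$ be the global value of coordinate 1 at the end of the block if it always keeps. Let $S'$ be that value if it switches during a final portion of the block. The mean at the end of the block satisfies
$$z_{\rm new}\ge\mathbb E\max\{S,S'\}=(1-\theta)z+\tfrac12\mathbb E|S-S'|,\tag{14}$$
where $\theta$ is deterministic, because $S$ and $S'$ are linear and the noise has mean zero.

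Suppose that the coefficients $c_t$ of $\eta\xi^1_t$ in $S-S'$ satisfy $c_t\asymp\bar\alpha$ on an interval of $M\gtrsim1/\lambda$ steps. We claim that
$$\mathbb E|S-S'|\gtrsim\bar\alpha\eta\sqrt{M\mu H}.\tag{15}$$
Conditional Jensen removes the noise of agent 2. What remains is the terminal value of a martingale, so its mean absolute value is at least $\frac12\mathbb E|Y|$, where $Y=\eta\sum c_t\xi^1_t$ is the increment over the interval.

We have $\mathbb EY^2\asymp\bar\alpha^2\eta^2M\mu H$. Since $M\to\infty$ as $\varepsilon\to0$, the ergodic theorem gives $\mathbb E(\sum\xi_t^2)^2\le2(M\mathbb E\xi_t^2)^2$ for small $\varepsilon$. Burkholder's inequality then gives $\mathbb EY^4\lesssim(\mathbb EY^2)^2$. Finally, Hölder's inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$ proves (15).

Write $\Gamma$ for the resulting deterministic lower bound on $\frac12\mathbb E|S-S'|$.

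**Step 2: long rounds, $D\ge1$.** A block is one round, and $S'$ switches in its last $n=\lfloor1/(2\lambda)\rfloor$ steps. Before averaging, the two means are $z$ times
$$(1-\lambda\beta)^\tau\qquad\text{and}\qquad(1-\lambda)^n(1-\lambda\beta)^{\tau-n}+\big(1-(1-\lambda)^n\big)(1-\beta).$$
The first factor lies in $[1-2\kappa,1-\kappa/2]$, and the second lies in $[1-2\kappa,1]$. Thus $\theta\asymp\bar\alpha\kappa$.

At local steps $t<\tau-n$,
$$c_t=\bar\alpha\big((1-\lambda\beta)^n-(1-\lambda)^n\big)(1-\lambda\beta)^{\tau-n-1-t}.$$
This is of order $\bar\alpha$ on the last $M=\lfloor\min\{\tau/2,H/\lambda\}\rfloor\asymp\kappa H/\lambda$ of those steps. Hence $\Gamma\asymp\bar\alpha H\sqrt{\eta\kappa}$, and
$$\frac\Gamma\theta\asymp H\sqrt{\frac\eta\kappa}\ge\sqrt{\frac{H^3}{\mu\tau}}=\sqrt{\frac{H^3R}{\mu T}}.\tag{16}$$

**Step 3: short rounds, $D<1$.** A block has $2\ell$ rounds, where $\ell=\lceil1/(\bar\alpha D)\rceil$, and $S'$ switches in the last $\ell$ of them. Note that $\ell\bar\alpha D\in[1,2]$.

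We have $\mathbb ES=\varrho_0^{2\ell}z$, with $1-\varrho_0^{2\ell}\asymp\beta$. In every round of either schedule, the coefficients of the two previous global values are nonnegative and sum to a number in $[1-\bar\alpha\beta D,1]$. So $\mathbb ES'$ is $z$ times a number in $[1-4\beta,1]$. Thus $\theta\asymp1/H$.

Throughout the first $\ell$ rounds,
$$c_t\asymp\bar\alpha(\varrho_0^\ell-\varrho_1^\ell)\asymp\bar\alpha,$$
because $\varrho_0^\ell\ge1-2\beta$ and $\varrho_1^\ell\le e^{-1/2}$. Taking $M=\ell\tau\asymp1/(\bar\alpha\lambda)$ gives $\Gamma\asymp\sqrt{\bar\alpha\eta H}$. By (3), $\bar\alpha\eta\mu T\ge H$, so
$$\frac\Gamma\theta\asymp\sqrt{\bar\alpha\eta H^3}\ge\sqrt{\frac{H^4}{\mu T}}.\tag{17}$$

**Step 4: summing over blocks.** In both cases, (3) shows that a block has at most $R/4$ rounds. Let $j_0\ge R/2$ be the smallest integer such that the remaining rounds form whole blocks. The number $n_{\rm b}$ of these blocks satisfies
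$$n_{\rm b}\theta\gtrsim R\bar\alpha\kappa\ge\frac\Lambda{32}\log\frac1\varepsilon.$$
For large $\Lambda$, this gives $(1-\theta)^{n_{\rm b}}\le\varepsilon^2$. Iterating (14) and applying Lemma 8 and (9), we get
$$\mathbb Ee^1_{[R]}\ge\frac\Gamma{2\theta}-H\varepsilon^2-\widetilde O_*(\eta)=\frac\Gamma{2\theta}-\widetilde O_*(\eta).$$
By (16) and (17), $\Gamma/\theta\gtrsim\sqrt{\eta/K}$. Since $\eta=O_*(\varepsilon)$, the last term is negligible for small $\varepsilon$. Hence $\mathbb Ee^1_{[R]}\ge\Gamma/(4\theta)$, and (16) and (17) give the lemma. ∎
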